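# Privacy: How Many Fictitious People Does the Map Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*— The multinomial-Dirichlet synthesizer for commuting data owes its privacy to a prior sample of fictitious people, whose number grows with the number of blocks on the map. We ask how small a prior sample can be if it is random, secret, and drawn without looking at the data. Suppose a synthesizer reads the data only through a mergeable summary over a finite domain. Let $r$ be the size of the largest set of blocks whose subsets all have different summaries. We show that, for $\epsilon\le1$ and $\delta\le\epsilon^2/100$, an expected $O(r\log(1/\delta)/\epsilon)$ fictitious people make the exact summary $(\epsilon,\delta)$-differentially private, however large the domain is. A summary of $b$ bits has $r\le b$. For linear summaries, an expected $2r$ people give pure $\epsilon$-differential privacy if each real person is also dropped with probability $2/(e^\epsilon+1)$.**

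**The first bound is tight for histograms. For fixed privacy parameters, order $r$ is necessary for every linear summary on some sub-domain, and the worst case for $d$ counting queries is $\Theta(d\log d)$. Our constructions are not efficient in general, and under the learning with errors assumption no general construction attaining the first bound can be.**

## I. Introduction

In this paper, we study the number of fictitious people that must be mixed into a table to protect the real ones. The question comes from the work of Machanavajjhala, Kifer, Abowd, Gehrke and Vilhuber [1] on mapping commutes in the United States. For each workplace, their synthesizer adds a *prior sample* to the histogram of the workers' home blocks and draws synthetic workers from the resulting posterior. To release $m$ workers with $\epsilon$-differential privacy, it needs $m/(e^\epsilon-1)$ prior workers in each of $k$ blocks, and $k$ can be in the millions.

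The authors reduce this burden by relaxing the privacy definition, coarsening the map, and discarding empty blocks at random. Even so, their first experiment adds 419 workers to destinations that average 15 real ones. They name large domains as a remaining challenge.

We keep their method of adding people and then running an ordinary synthesizer, but we let the prior sample be any random table that is independent of the data. *How small can it be?*

If the synthesizer uses the whole histogram, every block still needs its own fictitious people. Many synthesizers use much less. A log-linear model of commuting, for example, depends on the data only through its sufficient statistics. A real person in one block can then be mistaken for a rearrangement of fictitious people in other blocks. The difficulty is that one small random table, with nonnegative integer counts, must offer such a rearrangement for every block on the map.

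We show that such a table always exists, with a size controlled by the *reconstruction dimension* $r$ of the summary that the synthesizer reads. This is the largest number of people whose presence or absence can all be read exactly from the summary, when nobody else is in the table. Earlier padding methods add noise separately to every cell [4], [5], [6], or apply to cardinality sketches with a secret random hash function [7]. To our knowledge, no bound independent of the domain was known for arbitrary public summaries, or for arbitrary counting queries padded with whole records.

Sections II and III fix the privacy definition and the class of algorithms. Section IV builds an explicit prior for linear summaries, and Section V treats all mergeable summaries. Section VI proves lower bounds. We discuss related work in Section VII and conclude in Section VIII.

Our contributions are listed below. Sizes are expectations, and statements involving $\delta>0$ assume $\epsilon\le1$ and $\delta\le\epsilon^2/100$.

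- Every mergeable summary becomes $(\epsilon,\delta)$-private after adding $O(r\log(1/\delta)/\epsilon)$ people (Theorem 5.1). Histograms need this many (Theorem 6.1).
- Every linear summary becomes $\epsilon$-private after adding $2r$ people and dropping each real person with probability $2/(e^\epsilon+1)$ (Theorem 4.1).
- For every linear summary, we determine the optimal size on the hardest sub-domain, with nobody dropped, to within a factor $O(\log(1/\delta)\log(2/\epsilon))$ (Theorem 6.3).
- Under the learning with errors assumption, no polynomial-time method for padding arbitrary counting queries improves on block-by-block noise by more than a constant factor in the worst case, if nobody is dropped (Theorem 6.4).

## II. Starting Point: Privacy Definition

The domain is a finite set of blocks $\{1,\dots,k\}$ with $k\ge2$. A *table* is a vector $u\in\mathbb N^k$ of counts, and $|u|=\sum_iu_i$ is its size. We write $e_i$ for the table with one person, in block $i$. Two tables are *neighbors* if one is obtained from the other by adding, removing or moving one person. Only moves are needed in [1], so our upper bounds cover that setting. We will say which lower bounds use only moves.

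For random variables $Y,Y'$, write $Y\approx_{\epsilon,\delta}Y'$ if
$$\Pr(Y\in E)\le e^\epsilon\Pr(Y'\in E)+\delta$$
for every event $E$, and the same holds with $Y$ and $Y'$ exchanged.

*Definition 1 (Differential privacy [2], [3]):* An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private* if $\mathcal A(u)\approx_{\epsilon,\delta}\mathcal A(u')$ for all neighbors $u,u'$. It is *$\epsilon$-private* if this holds with $\delta=0$.

The relation $\approx_{\epsilon,\delta}$ is preserved by post-processing and by mixtures. Two consecutive steps of $\approx_{\epsilon,\delta}$ give $\approx_{2\epsilon,(1+e^\epsilon)\delta}$.

We say that $(\epsilon,\delta)$ is in the *usual range* if $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/100$, and we put $L=\ln(1/\delta)$. Implied constants are absolute unless stated otherwise.

## III. Starting Point: Summaries and Prior Samples

*Definition 2 (Summary):* A *mergeable summary*, or simply a summary, is a nonconstant function $\phi$ on tables such that $\phi(u)=\phi(v)$ implies $\phi(u+w)=\phi(v+w)$ for all $w$.

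The rule $\phi(u)+\phi(v)=\phi(u+v)$ then defines a commutative and associative addition on the values of $\phi$. With $a_i=\phi(e_i)$, we have $\phi(u)=\sum_iu_ia_i$. We call $\phi$ *linear* if this sum takes place in an abelian group. For a distribution $P$ on values, $T_iP$ denotes the law of $Z+a_i$ when $Z\sim P$.

Histograms, marginal tables and the sufficient statistics of exponential families are linear summaries. A family of $d$ *counting queries* is the case $a_i\in\{0,1\}^d\subset\mathbb Z^d$. Maxima and saturating counters are summaries that are not linear.

*Definition 3 (Reconstruction dimension):* A set $S$ of blocks is *$m$-readable* if the $(m+1)^{|S|}$ tables supported on $S$ with at most $m$ people per block have distinct summaries. Let $r_m$ be the largest size of such a set. The *reconstruction dimension* is $r=r_1$.

We have $r\ge1$ and $r_1\ge r_2\ge\cdots$. In a group, 1-readable sets are known as dissociated sets. The histogram has $r=k$, and a summary that fits in $b$ bits has $r\le b$. For $d\ge2$ counting queries, $2^r\le(r+1)^d$, so $r=O(d\log d)$.

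*Definition 4 (Prior sample):* A *prior sample* is a random table $F$, independent of the data. Its distribution is public and its value is secret.

---
**Algorithm 1** Pad

**Require:** table $u$, summary $\phi$, law of $F$, retention probability $p\in(0,1]$

1. Form $v$ by keeping each person of $u$ independently with probability $p$.
2. Draw $F$.
3. Return $\phi(v+F)$.
---

If Algorithm 1 is private, then so is any synthesizer that reads $v+F$ only through $\phi$, however many synthetic people it generates. When $p=1$, the output is the exact summary of a table that contains all the real data. Every counting query is then overstated by a number between $0$ and $|F|$.

We say that $F$ *hides* block $i$ if
$$\phi(F)\approx_{\epsilon/2,\ \delta/3}\phi(F)+a_i. \tag{1}$$
If $\epsilon\le1$ and $F$ hides every block, then Algorithm 1 with $p=1$ is $(\epsilon,\delta)$-private. Indeed, adding the summary of the people common to two neighbors is post-processing, a move takes two steps of (1), and $1+e^{1/2}<3$.

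Both of our constructions use a normal form familiar from the study of sumsets and integer cones [10], [11]. Order tables by size, breaking ties lexicographically. This is a well-ordering, and it is preserved by adding a fixed table. Call a table *standard* if it is the first table with its summary.

*Lemma 3.1:*

(a) If $u$ is standard and $0\le v\le u$ coordinatewise, then $v$ is standard.

(b) A standard table has at most $r_m$ blocks with $m$ or more people.

(c) The subsets of any $N$ people have at most $\big(\sum_{j\le r}\binom Nj\big)^2$ distinct summaries.

*Proof:* (a) If an earlier table $v'$ had the summary of $v$, then $v'+(u-v)$ would precede $u$ and have the summary of $u$.

(b) Let $S=\{i:u_i\ge m\}$. By (a), all tables on $S$ with entries at most $m$ are standard. Distinct standard tables have distinct summaries, so $S$ is $m$-readable.

(c) Restrict the domain to the at most $N$ blocks that these people occupy. This does not increase $r$. Each summary in question belongs to a standard table of the restricted domain, which has size at most $N$ and occupies $j\le r$ blocks. There are at most $\binom Nj$ choices of the blocks, and $\binom Nj$ choices of $j$ positive counts with total at most $N$. ∎

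## IV. Revising the Prior

In this section $\phi$ is linear.

### A. The Geometric Prior

Independent geometric noise in every block gives each table $u$ a probability proportional to $q^{|u|}$. We keep these weights but allow only one table for each value of the summary.

*Definition 5 (Geometric prior):* For $0<q<1$, let $G_q$ be a random standard table with $\Pr(G_q=u)$ proportional to $q^{|u|}$.

The weights have a finite sum because the domain is finite. By Lemma 3.1, $G_q$ occupies at most $r$ blocks. It can be viewed as a version of the random domain shrinking of [1] in which the surviving blocks are chosen jointly.

*Lemma 4.1:* Let $P$ be the law of $\phi(G_q)$. For every block $i$,
$$T_iP\le P/q\quad\text{pointwise}. \tag{2}$$
For every integer $M\ge1$,
$$\mathbb E|G_q|\le\frac{r_1+\dots+r_M}{1-q^M}. \tag{3}$$

*Proof:* Let $\ell(z)$ be the least size of a table with summary $z$, or $\infty$ if there is none. Then $P(z)$ is proportional to $q^{\ell(z)}$. In a group, $T_iP(z)=P(z-a_i)$. Since $\ell(z)\le\ell(z-a_i)+1$, we obtain (2).

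Write $G=G_q$. By Lemma 3.1(a), the map $u\mapsto u-Me_i$ injects the standard tables with $u_i\ge m+M$ into those with $u_i\ge m$. Hence $\Pr(G_i\ge m+M)\le q^M\Pr(G_i\ge m)$, and
$$\mathbb EG_i=\sum_{m\ge1}\Pr(G_i\ge m)\le\frac1{1-q^M}\sum_{m=1}^M\Pr(G_i\ge m).$$
Now sum over $i$. By Lemma 3.1(b), $\sum_i\Pr(G_i\ge m)\le r_m$. ∎

### B. Analysis of Privacy

*Theorem 4.1:* Let $\phi$ be linear and $\epsilon>0$. With $F=G_{1/2}$ and $p=(e^\epsilon-1)/(e^\epsilon+1)$, Algorithm 1 is $\epsilon$-private and $\mathbb E|F|\le2r$.

*Proof:* The size bound is (3) with $M=1$. Given two neighbors, condition on which of their common people are kept, and subtract the summary of those people from the output. What remains has law $P$ if the differing person is absent. It has law $(1-p)P+pT_iP$ if that person lives in block $i$. By (2), all these laws lie between $(1-p)P$ and $(1+p)P$. Finally, $(1+p)/(1-p)=e^\epsilon$. ∎

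As an example, consider a model that uses the number of workers and their total commute, with each commute a whole number of miles up to 200. A 1-readable set of size $s$ satisfies $2^s\le(s+1)(200s+1)$. This fails for $s=16$, so $r\le15$. At the value $\epsilon=8.6$ used in [1], we keep each worker with probability above $0.9996$ and add at most 30 on average, on a map of any size. This model retains far less detail than the multinomial model of [1], so the figure is not directly comparable with their 419.

With $\delta>0$, nobody has to be dropped. Define
$$R(\epsilon)=r_1+r_2+\dots+r_{\lceil1/\epsilon\rceil},$$
so that $R(\epsilon)\le2r/\epsilon$ for $\epsilon\le1$.

*Theorem 4.2:* Let $\phi$ be linear and $(\epsilon,\delta)$ in the usual range. Let $F$ be the sum of $s=\lceil5\ln(3/\delta)\rceil$ independent copies of $G_q$, where $q=e^{-\epsilon/4}$. Then Algorithm 1 with $p=1$ is $(\epsilon,\delta)$-private, and $\mathbb E|F|\le5sR(\epsilon)$.

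*Proof:* The size bound is (3) with $M=\lceil1/\epsilon\rceil$, since $1-e^{-1/4}>1/5$.

Fix a block $i$. By (2), $Q=(P-qT_iP)/(1-q)$ is a probability distribution. A telescoping sum gives
$$P=\sum_{j\ge0}(1-q)q^j\,T_i^jQ.$$
Thus each copy of $\phi(G_q)$ behaves as if it contained an independent geometric number of people from block $i$. Consequently $\phi(F)$ has the law of $Y+Na_i$, where $N$ is independent of $Y$ and has mass function
$$f(j)=\binom{j+s-1}{j}(1-q)^sq^j.$$
To prove (1), it suffices to show $N\approx_{\epsilon/2,\delta/3}N+1$.

For $j\ge1$ we have $f(j)/f(j-1)=q(1+(s-1)/j)$. This ratio is always at least $e^{-\epsilon/4}$, and it is at most $e^{\epsilon/2}$ when $j\ge4s/(3\epsilon)$. By Markov's inequality, the remaining values have probability
$$\Pr\Big(N<\frac{4s}{3\epsilon}\Big)\le e^{s/3}\,\mathbb Eq^N=\Big(\frac{e^{1/3}}{1+q}\Big)^s\le(4/5)^s\le\delta/3.\qquad∎$$

### C. Fractional People

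A Dirichlet prior sample need not have integer entries. If the synthesizer accepts weights, the linear dimension can replace $r$.

*Proposition 4.3:* Suppose the $a_i$ span $\mathbb R^d$ and each has first coordinate 1. If $F$ may have nonnegative real entries, then the privacy guarantees of Theorems 4.1 and 4.2 can be achieved with $\mathbb E|F|=d/\ln2$ and $\mathbb E|F|=4sd/\epsilon$, respectively.

*Proof:* Draw $Z$ with density proportional to $q^{z_1}$ on the cone generated by the $a_i$. The cone is closed under adding $a_i$, so the density satisfies (2). This is the only property of $P$ used in the two privacy proofs.

The slice $z_1=t$ of the cone has volume proportional to $t^{d-1}$, so $\mathbb EZ_1=d/\ln(1/q)$. Write $Z=\sum_i\alpha_ia_i$ with $\alpha_i\ge0$ and use $\alpha$ in place of $G_q$. Its size is $Z_1$. ∎

## V. Revising the Algorithm for Arbitrary Summaries

Outside a group, adding $a_i$ can send many values to the same value, and (2) can fail by a factor of order $k$. This happens already when $\phi$ reports the largest occupied block. We therefore need a different construction.

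*Theorem 5.1:* Let $\phi$ be any summary and $(\epsilon,\delta)$ in the usual range. Algorithm 1 with $p=1$ can be made $(\epsilon,\delta)$-private by

(a) a prior sample with $\mathbb E|F|=O(rL/\epsilon)$;

(b) a prior sample with independent Poisson counts and $\mathbb E|F|=O(rL/\epsilon^2)$.

We first obtain weak protection for every block with $O(r)$ people, and then amplify it.

### A. Choosing Where to Put the Noise

For $\lambda\in[0,\infty)^k$, let $F_\lambda$ have independent Poisson counts with means $\lambda_i$. Let $\tau_i(\lambda)$ be the total variation distance between $\phi(F_\lambda)$ and $\phi(F_\lambda)+a_i$.

*Lemma 5.1:* There is a $\lambda$ with $\sum_i\lambda_i=50r$ and $\tau_i(\lambda)\le1/2$ for every $i$.

*Proof:* Put $t=50r$. We first show that every $\lambda$ of total $t$ satisfies
$$\bar\tau(\lambda):=\frac1t\sum_i\lambda_i\tau_i(\lambda)\le\frac12. \tag{4}$$
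Let $F,F'$ be independent copies of $F_\lambda$. Choose functions $f_i$ with values $\pm\frac12$ such that
$$\tau_i=\mathbb Ef_i(\phi(F+e_i))-\mathbb Ef_i(\phi(F)).$$
The Poisson identity $\lambda_i\mathbb Eg(F+e_i)=\mathbb E[F_i\,g(F)]$ gives
$$\sum_i\lambda_i\tau_i=\mathbb E\sum_i(F_i-F_i')\,f_i(\phi(F)).$$

We can generate $(F,F')$ as follows. Draw $N\sim\mathrm{Poisson}(2t)$ people with independent blocks $x_1,\dots,x_N\sim\lambda/t$. Assign person $j$ to $F$ or to $F'$ according to an independent fair sign $\sigma_j$. Let $V$ be the set of summaries of subsets of these people. Then $V$ does not depend on the signs and contains $\phi(F)$, so
$$\sum_i\lambda_i\tau_i\le\mathbb E\max_{z\in V}\sum_{j=1}^N\sigma_jf_{x_j}(z)\le\mathbb E\sqrt{\tfrac12N\ln|V|}.$$
The last step is Massart's inequality [14]: for a finite set $A$ of vectors of Euclidean norm at most $\rho$, we have $\mathbb E\max_{v\in A}\langle\sigma,v\rangle\le\rho\sqrt{2\ln|A|}$.

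Since $\sum_{j\le r}\binom Nj\le100^r(1.01)^N$, Lemma 3.1(c) gives $\ln|V|\le2r\ln100+N/50$. As $\mathbb EN=100r$, we get $\mathbb E\ln|V|\le12r$. By Cauchy–Schwarz,
$$\sum_i\lambda_i\tau_i\le\sqrt{600}\,r<t/2,$$
which proves (4).

To pass from the average block to every block, we use Nash's fixed-point map [15]. Let $c_i=\max(\tau_i-\bar\tau,0)$, a continuous function of $\lambda$. By Brouwer's theorem, the map
$$\lambda_i\longmapsto\frac{t(\lambda_i+c_i)}{t+\sum_jc_j}$$
has a fixed point among the vectors of total $t$. Some block with $\lambda_i>0$ has $\tau_i\le\bar\tau$, and hence $c_i=0$. The fixed-point equation for that block forces $\sum_jc_j=0$. Therefore $\tau_j\le\bar\tau\le1/2$ for all $j$. ∎

Fix this $\lambda$. The next lemma extracts a fair coin in the direction of any block, as in the Bernoulli-part method [16].

*Lemma 5.2:* For each block $i$, the variable $\phi(F_\lambda)$ has the law of $Y+(IB)a_i$, where $I$ and $B$ are fair bits and $B$ is independent of $(Y,I)$.

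*Proof:* Let $P$ be the law of $\phi(F_\lambda)$. On its support, put
$$Q(y)=P(y)\min\Big(1,\frac{P(y+a_i)}{T_iP(y+a_i)}\Big).$$
Then $Q\le P$ and $T_iQ=\min(P,T_iP)\le P$. The mass of $Q$ is $1-\tau_i\ge1/2$. Scale $Q$ down to mass exactly $1/2$. The measure $Q'=P-\frac12(Q+T_iQ)$ is nonnegative and also has mass $1/2$. Set $\Pr(Y=y,I=1)=Q(y)$ and $\Pr(Y=y,I=0)=Q'(y)$. ∎

### B. Amplifying the Protection

Adding independent copies of $F_\lambda$ produces binomial noise. We can do better by replicating the copies $1,2,4,\dots$ times, so that their coins become the binary digits of uniform random integers.

---
**Algorithm 2** Sample_Prior

**Require:** $\lambda$ from Lemma 5.1, positive integers $n$ and $H$

1. Draw independent copies $F_{h,j}$ of $F_\lambda$, for $0\le h<H$ and $1\le j\le4n$.
2. Return $F=\sum_{h,j}2^hF_{h,j}$.
---

*Lemma 5.3:* Let $0<\eta\le1/2$, and let $U$ be a sum of $n$ independent uniform variables on $\{0,\dots,m-1\}$. Then $U\approx_{\eta,\beta}U+1$, where

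(a) $\beta=e^{-n/8}$ if $m\ge1+8/\eta$;

(b) $\beta=e^{-n\eta^2/50}$ if $m=2$ and $n\eta\ge5$.

*Proof:* Let $f$ be the mass function of $U$, and let $D=\{j:f(j)>e^\eta f(j-1)\}$. The reflection $j\mapsto n(m-1)+1-j$ exchanges the laws of $U$ and $U+1$. It therefore suffices to show $\Pr(U\in D)\le\beta$.

(a) As a convolution of log-concave sequences, $f$ is log-concave. Hence $D=\{0,\dots,j^*\}$ for some $j^*$. The distribution proportional to $f(j)e^{-\eta j}$ is increasing on $D$, so its mean is at least $j^*/2$. It is also the law of a sum of $n$ truncated geometric variables, each of mean at most $1/\eta$. Thus $j^*\le2n/\eta\le n(m-1)/4$. Since $\mathbb EU=n(m-1)/2$, Hoeffding's inequality gives $\Pr(U\le j^*)\le e^{-n/8}$.

(b) Here $f(j)/f(j-1)=(n+1-j)/j$. Every $j\in D$ satisfies
$$j<\frac{n+1}{1+e^\eta}\le\frac12+n\Big(\frac12-\frac\eta5\Big)\le\frac n2-\frac{n\eta}{10},$$
and Hoeffding's inequality applies again. ∎

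*Proof of Theorem 5.1:* Run Algorithm 2 and fix a block $i$. Apply Lemma 5.2 independently to every $F_{h,j}$, and condition on all the pairs $(Y_{h,j},I_{h,j})$. Then $\phi(F)$ is a fixed value plus
$$\Big(\sum_{h,j}2^hI_{h,j}B_{h,j}\Big)a_i.$$

By Hoeffding's inequality, except with probability $He^{-n/2}$, each level $h$ has at least $n$ indices $j$ with $I_{h,j}=1$. In that case we can form $n$ disjoint groups of these coins, each containing one coin from every level. Each group contributes a uniform integer in $\{0,\dots,2^H-1\}$. The coefficient of $a_i$ is therefore the variable $U$ of Lemma 5.3, with $m=2^H$, plus an independent remainder.

Take $\eta=\epsilon/2$. We conclude that $F$ hides $i$ provided $\beta+He^{-n/2}\le\delta/3$. Its expected size is $200nr(2^H-1)$.

For (a), let $H$ be least with $2^H\ge1+16/\epsilon$, and let $n=\lceil8\ln(6/\delta)\rceil$. Then $H\le2^H\le34/\epsilon\le1/\delta$, so both error terms are at most $\delta/6$.

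For (b), let $H=1$ and $n=\lceil200\epsilon^{-2}\ln(6/\delta)\rceil$. Both error terms are again at most $\delta/6$, and $F$ has the law of $F_{4n\lambda}$. ∎

The probabilistic differential privacy of [1] asks for more. With probability $1-\delta$, the output must have likelihood ratio at most $e^\epsilon$ simultaneously for all neighboring pairs of tables within one move of the true table. A union bound gives this at a cost logarithmic in the domain.

*Corollary 5.2:* Let $(\epsilon,\delta)$ be in the usual range. Any synthesizer with countable range that reads a table only through $\phi$ satisfies $(\epsilon,\delta)$-probabilistic differential privacy after adding a prior sample of expected size $O(r\log(k/\delta)/\epsilon)$.

*Proof:* Apply Theorem 5.1(a) with parameters $\epsilon/4$ and $\delta'=\epsilon\delta/(10k^2)$. Let $P$ be the output law on the true table and $P'$ the law after one move. The set $E=\{P>e^{\epsilon/2}P'\}$ satisfies $P(E)\le e^{-\epsilon/4}P(E)+\delta'$, so $P(E)\le5\delta'/\epsilon$. Likewise, $E'=\{P'>e^{\epsilon/2}P\}$ satisfies $P(E')\le P'(E')\le5\delta'/\epsilon$.

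There are at most $k^2$ moves, so the union of all these sets has probability at most $\delta$. Outside it, all the likelihoods are within a factor $e^{\epsilon/2}$ of $P$, and hence within $e^\epsilon$ of each other. ∎

## VI. Bounding the Worst Case

The lower bounds in this section concern Algorithm 1, which releases the padded summary itself. A particular synthesizer may gain further privacy from its own randomness.

### A. Histograms

The following standard argument shows that Theorem 5.1(a) is optimal as a function of $r$, $\epsilon$ and $\delta$. It uses only moves.

*Theorem 6.1:* Let $\phi(u)=u$, so that $r=k$. If Algorithm 1 with $p=1$ is $(\epsilon,\delta)$-private in the usual range, then $\mathbb E|F|\ge kL/(4\epsilon)$.

*Proof:* Fix $i$ and let $c_m=\Pr(F_i\le m)$. Comparing the inputs $e_j$ and $e_i$, for any $j\ne i$, gives
$$c_{-1}=0,\qquad c_m\le e^\epsilon c_{m-1}+\delta. \tag{5}$$
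Hence $c_m\le\delta e^{\epsilon(m+1)}/\epsilon$. For $m<L/(2\epsilon)$ this is at most $e\sqrt\delta/\epsilon<1/2$. So $F_i\ge L/(2\epsilon)$ with probability at least $1/2$. Summing over $i$ gives the claim. ∎

### B. Every Linear Summary

In the mapping application, each destination has its own set of possible origin blocks. We say that Algorithm 1 is private *on $S$* if $F$ is supported on $S$ and Definition 1 holds for all tables supported on $S$.

Readability does not let an adversary decode $F$, because $F$ may put many people in one block. We use entropy instead. Let
$$g(\mu)=\ln(1+\mu)+\mu\ln(1+1/\mu),\qquad g(0)=0,$$
be the maximum entropy of a distribution on $\mathbb N$ with mean $\mu$. This function is concave, and
$$g(\mu)\le2\sqrt\mu,\qquad g(\mu)\le1+\ln(1+\mu). \tag{6}$$

*Lemma 6.1:* Let $\phi$ be linear, let $F$ be supported on $S$ with $\mathbb E|F|=\mu|S|<\infty$, and let $P$ be the law of $\phi(F)$. Let $A_1,\dots,A_h$ be finite subsets of the group such that all sums $w_1+\dots+w_h$ with $w_j\in A_j$ are distinct. Put $K_j=\sum_z\max_{w\in A_j}P(z-w)$. Then
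$$|S|\,g(\mu)\ge\sum_j\ln\frac{|A_j|}{K_j}.$$

*Proof:* Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Let $Z=\phi(F)$, and let the $W_j$ be uniform on $A_j$, all independent. Put $Z_j=Z+W_1+\dots+W_j$. Following Kaimanovich and Vershik [17], data processing gives
$$\mathsf H(Z_j)-\mathsf H(Z_{j-1})=\mathsf I(W_j;Z_j)\le\mathsf I(W_j;Z+W_j).$$
Every conditional law of $Z+W_j$ given $W_j$ is at most $K_j$ times one fixed distribution, so the right side is at most $\ln K_j$. Therefore
$$\sum_j\ln|A_j|=\mathsf H(W_1+\dots+W_h)\le\mathsf H(Z_h)\le\mathsf H(Z)+\sum_j\ln K_j.$$
Finally, $\mathsf H(Z)\le\sum_{i\in S}\mathsf H(F_i)\le|S|g(\mu)$. ∎

Our first application allows real people to be dropped, and uses only moves.

*Theorem 6.2:* Let $\phi$ be linear with $r\ge2$, and let $S$ be a 1-readable set of size $r$. Let $\epsilon>0$ and $0\le\delta<p\le1$. If Algorithm 1 is $(\epsilon,\delta)$-private on $S$, then
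$$\mathbb E|F|\ge\Big(\frac{\kappa}{18}\Big)^2r,\qquad\text{where }\kappa=\frac{p-\delta}{e^\epsilon-1+p}.$$

*Proof:* For distinct $i,j\in S$, let $\Pi=\max(P,T_jP)$ and $E=\{T_iP>\Pi\}$. Privacy for the inputs $e_i$ and $e_j$ gives
$$p\,T_iP(E)\le(e^\epsilon-1)(1-p)P(E)+e^\epsilon p\,T_jP(E)+\delta\le(e^\epsilon-1+p)\,\Pi(E)+\delta.$$
It follows that
$$\sum_z\max(P,T_iP,T_jP)(z)\le2+T_iP(E)-\Pi(E)\le3-\kappa.$$
Choose $\lfloor r/2\rfloor\ge r/3$ disjoint pairs $\{i,j\}$ in $S$, and apply Lemma 6.1 to the sets $\{0,a_i,a_j\}$. Their sums are distinct because $S$ is 1-readable. We obtain
$$g(\mu)\ge\frac13\ln\frac3{3-\kappa}\ge\frac\kappa9,$$
and (6) completes the proof. ∎

For the retention probability of Theorem 4.1 we have $\kappa=1/(e^\epsilon+2)$. So for $\epsilon\le1$ and this $p$, the bound $2r$ is optimal on $S$ up to an absolute constant.

Our second application captures the dependence on $\epsilon$. It uses neighbors that differ by adding a person. Let $N_\phi(\epsilon,\delta)$ be the maximum, over sub-domains $S$, of the infimum of $\mathbb E|F|$ over prior samples that make Algorithm 1 with $p=1$ $(\epsilon,\delta)$-private on $S$.

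*Theorem 6.3:* There are absolute constants $c,C>0$ such that, for every linear summary and all $(\epsilon,\delta)$ in the usual range,
$$\frac{c\,R(\epsilon)}{\ln(2/\epsilon)}\le N_\phi(\epsilon,\delta)\le C\,R(\epsilon)\ln(1/\delta).$$

*Proof:* Restricting the domain does not increase any $r_m$. The upper bound therefore follows from Theorem 4.2, taking $F=0$ where the restriction is constant.

For the lower bound, choose $m\le\lceil1/\epsilon\rceil$ to maximize $mr_m$. Summing the harmonic series gives $R(\epsilon)\le mr_m(1+\ln(2/\epsilon))$. Let $S$ be an $m$-readable set of size $r_m$. It suffices to show that $\mu=\mathbb E|F|/r_m$ is $\Omega(m)$.

For $i\in S$, privacy for the inputs $0$ and $e_i$ bounds the total variation distance between $P$ and $T_iP$ by
$$\tau=1-e^{-\epsilon}(1-\delta)\le\min(2/3,\ 1.01\epsilon).$$
Let $A_i=\{0,a_i,\dots,ma_i\}$. The pointwise inequality
$$\max_{0\le j\le m}T_i^jP\le P+\sum_{j=1}^m\big(T_i^jP-T_i^{j-1}P\big)^+$$
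shows that $K_i\le1+m\tau$. Lemma 6.1 now yields
$$g(\mu)\ge\ln\frac{m+1}{1+m\tau}\ge\ln\max\Big(\frac65,\frac{m+1}4\Big).$$
By (6), $\mu\ge(\frac12\ln\frac65)^2$ and $\mu\ge(m+1)/(4e)-1$. Together these give $\mu=\Omega(m)$. ∎

Both restrictions in Theorem 6.3 are needed. If the $a_i$ range over all of $\mathbb Z_2^b$, then $r=b$, but one uniformly random person gives perfect privacy on the full domain. For linearity, consider the summary that returns the histogram when all counts are at most 1, and "overflow" otherwise. It has $r=k$, but two people in one block give perfect privacy on any sub-domain.

For counting queries, Lev and Yuster [9, Theorem 1] show that $\{0,1\}^d$ contains a dissociated set of size $(1+o(1))\,d\log_2d/\log_29$. Take this set as the domain. Theorems 4.2 and 6.2 then show that, for fixed $(\epsilon,\delta)$ in the usual range and $p=1$, the worst family of $d$ counting queries needs
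$$\Theta(d\log d)$$
whole fictitious people. After appending the total count and removing linearly dependent queries, Proposition 4.3 shows that fractional people of total weight $O(d)$ always suffice. The logarithmic factor is thus the cost of integrality.

### C. Efficient Algorithms

We use the following form of the decisional learning with errors assumption [19].

*Assumption (LWE):* For every constant $c$ there are a modulus $Q=Q(\nu)$ with $\nu^c\le Q\le\mathrm{poly}(\nu)$ and an error distribution on the integers in $[-\nu,\nu]$ with the following property. For uniform $s\in\mathbb Z_Q^\nu$, polynomially many samples $(b_i,\langle b_i,s\rangle+\xi_i)$, with independent uniform $b_i$ and independent errors $\xi_i$, cannot be distinguished from uniform vectors in polynomial time.

*Theorem 6.4:* Assume LWE. Fix $(\epsilon,\delta)$ in the usual range and an integer $\gamma\ge2$. No randomized polynomial-time algorithm does the following for all large $d$: given any $d$ counting queries on $k=d^\gamma$ blocks, it samples an $F$ with $\mathbb E|F|\le kL/(8\epsilon)$ that makes Algorithm 1 with $p=1$ $(\epsilon,\delta)$-private. This holds even if only moves must be protected.

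*Proof:* Suppose such a sampler exists. Let $d=\nu^2$, $t=k^2$ and $\Delta=2t\nu+1$, and take an LWE modulus $Q\ge\Delta(t+1)$.

Given $k$ challenge vectors in $\mathbb Z_Q^{\nu+1}$, choose a uniform block $i^*$ and add $\Delta$ to the last coordinate of vector $i^*$. Let $a_i$ consist of a 1, the binary digits of vector $i$, and enough zeros to reach length $d$. This fits when $\nu$ is large. Run the sampler on these queries, and accept if $F_{i^*}\ge L/(2\epsilon)$.

If the challenge is uniform, then $i^*$ is independent of the queries. By Markov's inequality we accept with probability at most $1/4$.

Suppose instead that the challenge consists of LWE samples, and fix the samples, $s$ and $i^*$. The summary $\phi(u)$ determines $|u|$. Together with $s$, it also determines
$$\Delta u_{i^*}+\sum_iu_i\xi_i\pmod Q.$$
When $|u|\le t$, the error term is at most $t\nu$ in absolute value, so this residue determines $u_{i^*}$.

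Hence "$|u|\le t$ and $u_{i^*}\le m$" is an event determined by the summary. By privacy, the numbers $c_m=\Pr(|F|<t,\ F_{i^*}\le m)$ satisfy (5). As in Theorem 6.1, we accept with probability at least $1/2-\Pr(|F|\ge t)=1/2-o(1)$. This contradicts LWE. ∎

## VII. Related Work

Adding fictitious records is an old route to privacy. Besides the prior sample of [1], Rastogi, Suciu and Hong [4] subsample the data and insert domain elements independently. Theorem 4.1 uses the same two steps with a different distribution of insertions. Binomial, Poisson and negative binomial noise for counts are analyzed in [3], [5], [6], and the one-dimensional calculations in Theorem 4.2 and Lemma 5.3(b) are of that standard kind. Applied to a histogram, these methods add a number of records proportional to the domain. Feldman, McMillan and Talwar [8] use a random number of dummy records to mask the size of a batch.

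The closest general result that we know is due to Dickens, Thaler and Ting [7]. They make order-invariant cardinality sketches private by subsampling and inserting $O(k_{\max}/\epsilon)$ phantom items, where $k_{\max}$ is at most the bit length of the sketch. Their analysis requires a secret random hash function and invariance under duplicates. Ours requires neither, and so covers sums, marginals and sufficient statistics. They also prove accuracy guarantees for their sketches. Our theorems do not give these, since our prior sample would depend on the hash function.

Barak et al. [21] obtain private marginals that are consistent with a table by adding noise and then repairing it. Algorithm 1 needs no repair, although our error bound is weaker than what Gaussian noise gives for unconstrained answers. Noiseless privacy [23] protects exact answers by assuming that the data are random, whereas our data are arbitrary. Dinur and Nissim [22] showed that reconstruction rules out privacy. Theorem 5.1 is a partial converse: when few people can be reconstructed exactly, few fictitious people are needed.

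Several of our tools are borrowed. The weights of Definition 5 and Proposition 4.3 are one-sided analogues of the inverse sensitivity and $K$-norm mechanisms [13], [12]. Lexicographic normal forms were used for sumsets by Nathanson and Ruzsa [10], and support bounds from distinct subset sums by Eisenbrand and Shmonin [11]. The proof of (4) is the classical ghost-sample argument, whose information-theoretic form appears in [24]. Lemma 6.1 parallels the bound in [18] on dissociated sets of popular differences. Cryptographic obstacles to efficient private synthetic data appear in [20].

## VIII. Conclusions

We showed that the number of fictitious people needed to protect a mergeable summary is bounded in terms of its reconstruction dimension, with no dependence on the size of the domain. For linear summaries and fixed privacy parameters, this dimension gives the right order on the hardest sub-domain. The multinomial model is the extreme case in which every block can be read, which explains why its prior sample grows with the map.

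Three questions remain open. The first is to close the logarithmic gap in Theorem 6.3. The second is whether the pure guarantee of Theorem 4.1 extends to nonlinear summaries. The third is to find efficient samplers for the structured models used by statistical agencies, which Theorem 6.4 does not rule out.
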